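\documentclass[letterpaper,10pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\em Proof of #1:}\ }
\newcommand{\done}{\hfill\rule{.08in}{.08in}\medskip}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Capacity Governs the Optimal Distributed Subgradient Rate\\
on Hierarchical, Geometric, and Planar Networks}
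\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgradient-push shares the order $1/\sqrt T$ of the single-agent subgradient method. This paper studies the best dimension-free constant in front of that order when, as for a single agent, only the global cost is assumed to be $G$-Lipschitz, with a minimizer of norm at most $R$. We propose a method that weights each subgradient inversely to its latency. It requires knowledge of the latencies and allows long messages. On every uniformly strongly connected directed graph sequence, its error has leading term at most $36GR\sqrt{\capa/T}$, where $\capa$ is the Riesz $1$-capacity of the latency metric. On hierarchical networks, the optimal leading term over all randomized algorithms is exactly $GR\sqrt{\capa/T}$. On fixed undirected networks, this expression is optimal up to a constant factor if the network embeds with bounded distortion in a Euclidean space of bounded dimension, and up to a power of the double logarithm of the diameter if it is planar or has bounded doubling dimension. For a path of $n$ agents, the optimal leading term is of order $GR\sqrt{n/(T\ln n)}$.
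\end{abstract}

\section{Introduction}

The convergence rate of a distributed subgradient method has two parts, its order in the number of rounds $T$ and a factor contributed by the network. The order is well understood. The consensus-based method of \cite{nedic2009} was extended to unbalanced directed graphs by the subgradient-push algorithm \cite{nedic2015}. Lin and Liu \cite{linliu,linliu2} identified the absolute probability sequence of push-sum and used it to show that subgradient-push has error $O(1/\sqrt T)$, the best order available to a single agent \cite{ny}. The network factor in their bound can be exponential in the number of agents $n$. On undirected graphs, the usual bounds involve a spectral gap \cite{duchi,olshevsky}.

A single agent minimizing a $G$-Lipschitz convex function $f$ attains the error $GR/\sqrt T$, where $R$ bounds the distance to a minimizer. To compare a network with that agent, one should use the same $G$, the Lipschitz constant of the global cost. The primal-dual methods of \cite{lan,scaman,kovalev} have network-free leading terms, but in terms of the Lipschitz constants of the private costs, which can be far larger than $G$. The problem with the global constant was posed by Scaman et al.\ \cite{scaman}, who left its optimal rate open. For a fixed graph of diameter $\Delta$, they record the dimension-free upper bound $O(GR\sqrt{\Delta/T})$, obtained by aggregating a full subgradient at each step, and prove a lower bound with leading term $\Omega(GR/\sqrt T)$. Their smoothing method attains the latter term, but only after a transient that grows with the dimension.

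Two questions thus remain. Which property of a network determines the optimal dimension-free factor, and which algorithm attains it? This paper answers both for several broad classes of networks, in the limit of large $T$ and for a global cost that is Lipschitz on all of $\R^d$. Place a unit charge on the agents, and let two charges repel with potential equal to the reciprocal of the latency between them. The reciprocal of the least possible energy is the capacity of the network. We show that the squared factor is at most a constant times the capacity on every uniformly strongly connected directed graph sequence, and that it equals the capacity on hierarchical networks. For fixed undirected networks, we prove a matching lower bound under a low-dimensional Euclidean embedding, and one that matches up to a power of $\ln\ln\Delta$ for planar graphs and doubling metrics. The capacity differs from the diameter already on a path, where it is of order $n/\ln n$. Some geometric hypothesis is needed, as we show using expanders. Our algorithm is not push-sum based: its agents know the latencies and relay one another's subgradients.

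The analysis starts from an observation in \cite{linliu}: the mean of the states under the absolute probability sequence takes plain subgradient steps. Here the equilibrium charge plays that role. We also borrow tree capacities and their comparison with metric ones \cite{lyons,pemantle}, greedy partitions \cite{talagrand}, and multipliers that enforce consensus \cite{lan,scaman}. The lower bounds use Nemirovski's function \cite{nemirovski} with a random rotation, as in the graph oracle model of \cite{woodworth}. In Euclidean networks they lead to the overlap estimate behind the projection and Kakeya bounds of \cite{kaufman,cordoba}. For planar and doubling networks, we use padded partitions as in \cite{rao,klmn}, and combine their scales through a new application of the contact set method \cite{caffarelli}.

\section{Inverse-Latency Subgradient}

Let $\V=\{1,\ldots,n\}$, $n\ge2$, be a set of agents that wish to minimize
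\[
f(z)=\frac1n\sum_{i=1}^n f_i(z).
\]
Agent $i$ has an oracle that returns the value and one subgradient of $f_i$ at a given point. All norms are Euclidean.

\begin{assumption}\label{as}
Each $f_i:\R^d\to\R$ is convex. The function $f$ is $G$-Lipschitz on $\R^d$ and has a minimizer $z^*$ with $\|z^*\|\le R$.
\end{assumption}

Communication is described by directed graphs $\mathbb G(t)$ on $\V$ with self-arcs. As in \cite{linliu}, the sequence is uniformly strongly connected, meaning that for some $L$ the union of any $L$ consecutive graphs is strongly connected. In round $t=0,1,\ldots$, each agent queries its oracle once and then sends an arbitrary message to its out-neighbors in $\mathbb G(t)$. We call $(i,t)$ an {\em event}, and write $(j,s)\prec(i,t)$ if the answer that $j$ obtains in round $s$ can reach $i$ before its query in round $t$. This relation is transitive, and $(i,s)\prec(i,t)$ whenever $s<t$. Two events are {\em related} if one precedes the other.

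To allow link delays, we also consider the {\em metric network} of an integer-valued metric $\rho$ on $\V$, defined by
\[
(j,s)\prec(i,t)\quad\Longleftrightarrow\quad t-s\ge\max\{1,\rho_{ij}\}.
\]
A fixed connected undirected graph with positive integer link delays is the metric network of its shortest-path distance. A {\em network} means either a graph sequence as above or a metric network.

An algorithm may be randomized, may use shared randomness, and may depend on the network and on $G,R,T,d$. After $T$ rounds, a designated agent outputs a point $\hat z$. Let $\err(T)$ be the supremum over $d$ of the smallest worst-case value of $\mathbb E f(\hat z)-f(z^*)$ under Assumption~\ref{as}. The squared optimal factor is measured by
\[
\underline\vartheta=\liminf_{T\to\infty}\frac{T\err(T)^2}{G^2R^2},\qquad
\overline\vartheta=\limsup_{T\to\infty}\frac{T\err(T)^2}{G^2R^2}.
\]
Our upper bounds deliver the same output to all agents. Our lower bounds hold even if the output may depend on every answer obtained in the network.

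\begin{definition}
The {\em latency} $\rho_{ij}$ between distinct agents is the least $m$ such that $(i,t)\prec(j,t+m)$ and $(j,t)\prec(i,t+m)$ for all $t$. Set $\rho_{ii}=0$, $\bar\rho_{ij}=\max\{1,\rho_{ij}\}$, and $\Delta=\max_{i,j}\rho_{ij}$. The {\em energy} of a stochastic vector $\mu$ and the {\em capacity} of $\rho$ are
\[
I_\rho(\mu)=\sum_{i,j}\frac{\mu_i\mu_j}{\bar\rho_{ij}},\qquad
\capa(\rho)=\frac1{\min_\mu I_\rho(\mu)}.
\]
A minimizer is called an {\em equilibrium vector}.
\end{definition}

The latency is a metric, and $1\le\capa(\rho)\le\min\{n,\Delta\}$. We use the same notation for other metrics and pseudometrics, also on subsets of $\V$.

\begin{definition}
An integer-valued metric $\tau$ is {\em nested} if $\tau_{ik}\le\max\{\tau_{ij},\tau_{jk}\}$ for all $i,j,k$, and each of its positive values divides all larger ones. Its {\em hierarchical network} is the graph sequence in which $i$ and $j$ are joined in both directions in round $t$ exactly when $\bar\tau_{ij}$ divides $t+1$.
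\end{definition}

Hierarchical networks model small groups that synchronize often, inside larger groups that synchronize less often. Any route from $j$ to $i$ uses a link whose period is a multiple of $\bar\tau_{ij}$. Hence
\begin{equation}\label{hier}
(j,s)\prec(i,t)\quad\Longleftrightarrow\quad
\lfloor s/\bar\tau_{ij}\rfloor<\lfloor t/\bar\tau_{ij}\rfloor,
\end{equation}
and the latency is $\tau$ itself.

The {\em inverse-latency subgradient} method runs in blocks of $B$ rounds. After each block, the agents wait until its data have reached everyone. In a preliminary block, agent $i$ computes and shares a subgradient $w_i$ of $f_i/n$ at $0$. From then on it works with
\[
\varphi_i(z)=\frac1nf_i(z)-\Big\langle w_i-\frac1n\sum_jw_j,\,z\Big\rangle,
\qquad\text{so that}\quad \sum_i\varphi_i=f.
\]
Each of the next $M$ blocks starts from a common point $c$ and offsets $u=(u_1,\ldots,u_n)$, all initially zero. With time counted from the start of the block, agent $i$ queries
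\begin{equation}\label{alg1}
z_i(t)=c-\alpha\sum_{(j,s)\prec(i,t)}h_{ij}(t,s)\,g_j(s),
\qquad g_i(t)\in\partial\varphi_i(z_i(t))-u_i,
\end{equation}
where the sum runs over events of the current block. Let $\bar z_i$ be the mean of $z_i(t)$ over the block, and let $e_i=\bar z_i-\frac1n\sum_j\bar z_j$. The next block starts from
\begin{equation}\label{alg2}
c^+=c-\frac\alpha\kappa\sum_{i,t}g_i(t),\qquad u^+=\Pi(u-\eta e),
\end{equation}
where $\Pi$ projects onto $\mathcal U=\{u:\sum_iu_i=0,\ \|u\|\le3G\sqrt n\}$. The output is the mean of all query points of the $M$ blocks. The stepsizes $\alpha$ and $\eta$ are specified in Proposition~\ref{upper}.

On a hierarchical network we take $B=\Delta$, $\kappa=\capa(\rho)$, and $h_{ij}(t,s)=1/\bar\rho_{ij}$. On a general network we first replace $\rho$ by the nested metric $\tau\ge\rho$ of Lemma~\ref{dominate}. We then take $B=4\max_{i,j}\tau_{ij}$, $\kappa=\capa(\tau)$, and
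\begin{equation}\label{weights}
h_{ii}(t,s)=3,\qquad
h_{ij}(t,s)=\frac1{\tau_{ij}}\min\Big\{1,\Big(\frac{|t-s|_B}{\tau_{ij}}-1\Big)_+\Big\}\quad(i\ne j),
\end{equation}
where $|\cdot|_B$ is the distance to the nearest multiple of $B$. Throughout, $C$ denotes a positive absolute constant.

\begin{theorem}\label{thm1}
Suppose that Assumption~\ref{as} holds. For every network and every $T\ge1$,
\[
\err(T)\le36\,GR\sqrt{\frac{\capa(\rho)}T}+C\,GR\,\frac{n^2\Delta^2}T.
\]
\end{theorem}

On hierarchical networks the method is optimal, including its leading constant.

\begin{theorem}\label{thm2}
Suppose that Assumption~\ref{as} holds. For every hierarchical network and every $T\ge1$,
\[
GR\sqrt{\frac{\capa(\rho)}{T+2\Delta}}\le\err(T)\le
GR\sqrt{\frac{\capa(\rho)}T}+C\,GR\,\frac{n^2\Delta^2}T.
\]
In particular, $\underline\vartheta=\overline\vartheta=\capa(\rho)$.
\end{theorem}

For example, if all agents communicate once every $L$ rounds and never otherwise, the capacity is $nL/(n+L-1)$.

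For fixed networks we need a standard notion from metric geometry. Write $\ball(x,r)$ for the closed ball of radius $r$ about $x$.

\begin{definition}
A finite metric space is {\em $\beta$-decomposable}, $\beta\ge1$, if for each $r>0$ it has a random partition into cells of diameter at most $\beta r$ such that, for each $x$, the ball $\ball(x,r)$ lies in one cell with probability at least $1/2$.
\end{definition}

Weighted planar graphs are $O(1)$-decomposable, as are weighted graphs excluding any fixed minor \cite{kpr,rao}. If every ball can be covered by $2^k$ balls of half its radius, $k\ge1$, the space is $O(k)$-decomposable \cite{gkl}. Every $n$-point space is $O(\ln n)$-decomposable \cite{bartal}. These facts are collected in \cite{klmn}.

\begin{theorem}\label{thm3}
Suppose that Assumption~\ref{as} holds, and consider the metric network of $\rho$. For every $T\ge1$,
\[
\err(T)\ge GR\sqrt{\frac{\capa(\rho)}{\chi\,(T+3\Delta)}}
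\]
in each of the following cases.
\begin{itemize}
\item[1)] There are points $x_i\in\R^k$ with $\rho_{ij}/D\le\|x_i-x_j\|\le\rho_{ij}$, and $\chi=3kD$.
\item[2)] The metric $\rho$ is $\beta$-decomposable, and $\chi=C\beta(\ln\ln(16\Delta))^5$.
\end{itemize}
\end{theorem}

Theorems \ref{thm1} and \ref{thm3} are precise enough to detect logarithmic factors.

\begin{corollary}\label{grid}
For the undirected $a\times b$ grid with unit delays, where $a\ge b$ and $a\ge2$, both $\underline\vartheta$ and $\overline\vartheta$ lie within absolute constant factors of $a/\ln(2a/b)$.
\end{corollary}

Thus aggregating a full subgradient at each step has the optimal leading order on a square grid. On a path, at high accuracy, it needs a factor of order $\ln n$ more rounds than necessary.

The last result shows that capacity is not the answer on every network.

\begin{proposition}\label{expander}
There are metric networks with arbitrarily large $n$ for which $\Delta\le Cn$, $\capa(\rho)\ge n/C$, and $\overline\vartheta\le Cn\ln\ln n/\ln n$. Hence the factor $\beta$ in Theorem~\ref{thm3} cannot be replaced by a smaller power of $\beta$.
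\end{proposition}

\section{Analysis}

A {\em section} is a choice $(t_i)_{i\in\V}$ of one round for each agent. Random sections drive both the upper and the lower bounds. We first establish the properties of capacity that they require.

\subsection{Capacity}

We identify stochastic vectors with probability measures. If $\mu$ is an equilibrium vector, the first-order conditions on the simplex give
\begin{equation}\label{equil}
\sum_j\frac{\mu_j}{\bar\rho_{ij}}\ge I_\rho(\mu)\quad\text{for all }i,
\qquad\text{with equality if }\mu_i>0.
\end{equation}

\begin{lemma}\label{nested}
Let $\tau$ be nested, with largest value $\tau_*$, and let $K_\tau$ be the matrix with entries $1/\bar\tau_{ij}$. Then $K_\tau\succeq\1\1^\top/\capa(\tau)$. Moreover, there is a random section with values in $\{0,\ldots,\tau_*-1\}$ such that, for all $i,j$ and all $t,s$ in this range,
\begin{equation}\label{law}
\Pr(t_i=t,\ t_j=s)=
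\begin{cases}
1/(\tau_*\bar\tau_{ij})&\text{if }\lfloor t/\bar\tau_{ij}\rfloor=\lfloor s/\bar\tau_{ij}\rfloor,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
\end{lemma}

\pf{Lemma~\ref{nested}}
We prove the first claim by induction on the number of agents. It is clear for one agent or if $\tau_*=1$. Otherwise, split the agents into the classes $A$ of the equivalence relation $\tau_{ij}<\tau_*$, and put $b_A=1/\capa(\tau|_A)-1/\tau_*>0$. For a real vector $x$ with class sums $s_A$, the induction hypothesis gives
\[
x^\top K_\tau x\ge\frac{(\1^\top x)^2}{\tau_*}+\sum_Ab_As_A^2,
\]
with equality if $x$ is a multiple of an equilibrium vector on each class. Subject to $\1^\top x=1$, the right side is smallest when $s_A$ is proportional to $1/b_A$, and these sums are positive. So the minimum over all real vectors of sum one is attained at a stochastic vector, and equals $1/\capa(\tau)$. Homogeneity and continuity give the claim.

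For the second claim, let $1=p_0<\cdots<p_m=\tau_*$ be the values of $\bar\tau$. For each $k<m$, every class of the relation $\tau_{ij}\le p_k$ draws an independent uniform digit from $\{0,\ldots,p_{k+1}/p_k-1\}$. Let $t_i$ be the sum over $k$ of $p_k$ times the digit of the class of $i$. If $\bar\tau_{ij}=p_k$, then $i$ and $j$ share the digits of index at least $k$, and their other digits are independent. This gives \eqref{law}.
\done

\begin{lemma}\label{dominate}
For every latency $\rho$, there is a nested metric $\tau\ge\rho$ with $\tau_*\le16\Delta$ and $\capa(\tau)\le256\capa(\rho)$.
\end{lemma}

\pf{Lemma~\ref{dominate}}
Let $\nu$ be an equilibrium vector for $\rho$, and let $I=I_\rho(\nu)$. Starting from the partition $\mathcal P_{-1}$ into singletons, construct $\mathcal P_k$, $k\ge0$, as follows. While $\mathcal P_{k-1}$ has unused cells, choose among their agents one, $x$, that maximizes $\nu(\ball(x,4^k))$. Merge all unused cells that meet $\ball(x,2\cdot4^k)$ into a cell $A$, and set $m_A=\nu(\ball(x,4^k))$.

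By induction, the cells of $\mathcal P_k$ have diameter at most $2(2\cdot4^k+8\cdot4^{k-1})=8\cdot4^k$. There is only one cell once $2\cdot4^k\ge\Delta$. For $i\ne j$, let $\tau_{ij}=8\cdot4^k$, where $k$ is the first index at which $i$ and $j$ share a cell. Then $\tau$ is nested, $\tau\ge\rho$, and $\tau_*\le16\Delta$.

The centers chosen at stage $k$ are more than $2\cdot4^k$ apart, so their balls of radius $4^k$ are disjoint. Therefore
\[
\sum_{k\ge0}4^{-k}\sum_{A\in\mathcal P_k}m_A^2
\le\sum_{i,j}\nu_i\nu_j\sum_{k\ge0:\ 2\cdot4^k\ge\rho_{ij}}4^{-k}\le\frac83I.
\]
The greedy choice ensures $m_A\ge\nu(\ball(i,4^k))$ for $i\in A$. Also, \eqref{equil} implies $\sum_k4^{-k}\nu(\ball(i,4^k))\ge I/3$ for every $i$. For any stochastic vector $\mu$, the Cauchy--Schwarz inequality now gives
\[
\frac{I^2}9\le\Big(\sum_k4^{-k}\sum_{A\in\mathcal P_k}\mu(A)m_A\Big)^2
\le\frac83I\sum_k4^{-k}\sum_{A\in\mathcal P_k}\mu(A)^2
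\le\frac83I\cdot\frac{32}3I_\tau(\mu).
\]
Hence $I_\tau(\mu)\ge I/256$.
\done

\subsection{Inverse-Latency Subgradient}

The global Lipschitz constant controls sums of subgradients even when they are taken at unrelated points.

\begin{lemma}\label{section}
Suppose that Assumption~\ref{as} holds. Then each $\varphi_i$ is $3G$-Lipschitz, and in every block
\begin{equation}\label{sec}
\Big\|\sum_ig_i(t_i)\Big\|\le G\quad\text{for every section }(t_i).
\end{equation}
\end{lemma}

\pf{Lemma~\ref{section}}
Choose one subgradient of each $f_i/n$, at arbitrary points. Their sum is the slope of an affine minorant of $f$. Since $f(z)\le f(0)+G\|z\|$ on $\R^d$, this slope has norm at most $G$. The linear corrections and the offsets both sum to zero, so \eqref{sec} follows. Varying the choice of one agent shows that any two subgradients of $f_i/n$ differ by at most $2G$. Thus the subgradients of $\varphi_i$ have norm at most $2G+G/n$.
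\done

For a symmetric matrix $\Psi$ indexed by the events of a block, write $\Psi[g]=\sum_{p,q}\Psi_{pq}\ip{g_p}{g_q}$, where $g_{(i,t)}=g_i(t)$. The {\em kernel} of a random section is the matrix $Q$ with entries $B\Pr(t_i=t,t_j=s)$. By \eqref{sec},
\begin{equation}\label{kernel}
0\le Q[g]=B\,\mathbb E\Big\|\sum_ig_i(t_i)\Big\|^2\le BG^2.
\end{equation}

\begin{proposition}\label{upper}
Suppose that Assumption~\ref{as} holds. Let $K$ and $\Psi$ be symmetric matrices, indexed by the agents and by the events of a block respectively, and let $\kappa,\gamma,h>0$. Assume the following.
\begin{itemize}
\item[1)] $K\succeq\1\1^\top/\kappa$.
\item[2)] $\Psi[g]\le\gamma BG^2$ whenever \eqref{sec} holds.
\item[3)] The numbers $h_{ij}(t,s)=K_{ij}-\Psi_{(i,t),(j,s)}$ have absolute value at most $h$ and, in every block, vanish unless $(i,t)$ and $(j,s)$ are related.
\end{itemize}
Then \eqref{alg1}--\eqref{alg2}, with $\alpha=(R/G)\sqrt{\kappa/(\gamma MB)}$ and $\eta=1/(2\alpha hBn\sqrt M)$, satisfies
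\[
f(\hat z)-f(z^*)\le GR\sqrt{\frac{\gamma\kappa}{MB}}
+\frac{18hn^2GR}M\sqrt{\frac{\kappa B}\gamma}.
\]
\end{proposition}

\pf{Proposition~\ref{upper}}
Within one block, put $v_i=\sum_tg_i(t)$ and $v=\sum_iv_i$. An event is not related to itself, so symmetry and conditions 1)--3) give
\[
2\sum_p\ip{g_p}{z_p-c}
=\alpha\Psi[g]-\alpha\sum_{i,j}K_{ij}\ip{v_i}{v_j}
\le\alpha\gamma BG^2-\frac\alpha\kappa\|v\|^2.
\]
From \eqref{alg2},
\[
2\ip v{c-z^*}=\frac\kappa\alpha\big(\|c-z^*\|^2-\|c^+-z^*\|^2\big)+\frac\alpha\kappa\|v\|^2.
\]
Adding these relations and summing over the blocks yields
\begin{equation}\label{regret}
\frac1{MB}\sum_{\rm blocks}\sum_p\ip{g_p}{z_p-z^*}
\le\frac{\alpha\gamma G^2}2+\frac{\kappa R^2}{2\alpha MB}
=GR\sqrt{\frac{\gamma\kappa}{MB}}.
\end{equation}
Let $u^m$ and $e^m$ refer to block $m$. Let $\hat z_i$ be the mean of all queries of agent $i$ in the $M$ blocks, and let $\hat e=\frac1M\sum_me^m$, so that $\hat e_i=\hat z_i-\hat z$. The vector $g_i(t)$ is a subgradient of $\varphi_i-\ip{u_i}\cdot$ at $z_i(t)$, and $\sum_iu_i=0$. Hence \eqref{regret} and convexity imply
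\begin{equation}\label{lagr}
\sum_i\varphi_i(\hat z_i)-f(z^*)\le GR\sqrt{\frac{\gamma\kappa}{MB}}+\frac1M\sum_m\ip{u^m}{e^m}.
\end{equation}

Put $U=3G\sqrt n$. Lemma~\ref{section} and $u\in\mathcal U$ give $\sum_p\|g_p\|\le6BnG$ in each block. Thus $\|z_p-c\|\le6\alpha hBnG$, and $\|e^m\|\le E:=6\alpha hBn^{3/2}G$. Note that $\eta=U/(E\sqrt M)$. As in online gradient descent \cite{zinkevich}, nonexpansiveness of $\Pi$ gives, for every $u\in\mathcal U$,
\[
\sum_m\ip{u^m-u}{e^m}\le\frac{U^2}{2\eta}+\frac{\eta ME^2}2=UE\sqrt M.
\]
Since $\sum_i\hat e_i=0$, some $u\in\mathcal U$ has $\ip u{\hat e}=-U\|\hat e\|$. The last term of \eqref{lagr} is therefore at most $UE/\sqrt M-U\|\hat e\|$. By Lemma~\ref{section}, $f(\hat z)\le\sum_i\varphi_i(\hat z_i)+U\|\hat e\|$. Substituting $U$, $E$, and $\alpha$ finishes the proof.
\done

The following proof subtracts the kernels of two random sections. This makes $\Psi$ constant on nearby rounds, so that no agent needs a subgradient before it can arrive.

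\pf{Theorem~\ref{thm1}}
Take $\tau$ from Lemma~\ref{dominate}, and let $B=4\tau_*$. Shift the section of Lemma~\ref{nested} by a common independent uniform element of $\mathbb Z/B\mathbb Z$. By \eqref{law}, the resulting kernel is
\[
Q^\tau_{(i,t),(j,s)}=\frac{(\bar\tau_{ij}-|t-s|_B)_+}{\bar\tau_{ij}^2}.
\]
The same construction applies to the nested metric $2\tau$, because $B$ is twice its largest value. Set
\[
\Psi=4Q^{2\tau}-Q^\tau,\qquad K=K_\tau+2I_n.
\]
Condition 1) of Proposition~\ref{upper} holds with $\kappa=\capa(\tau)$ by Lemma~\ref{nested}. Condition 2) holds with $\gamma=4$ by \eqref{kernel}. For $i=j$, the entry of $\Psi$ is $3$ if $t=s$ and $0$ otherwise. For $i\ne j$, it is
\[
\frac{(2\tau_{ij}-|t-s|_B)_+-(\tau_{ij}-|t-s|_B)_+}{\tau_{ij}^2},
\]
which equals $K_{ij}$ whenever $|t-s|\le\tau_{ij}$. Since $\tau\ge\rho$, condition 3) holds with $h=3$. The weights are those in \eqref{weights}.

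A wait of $\tau_*\ge\Delta$ rounds after each block suffices, so we may take $M=\lfloor T/(5\tau_*)\rfloor-1$. If $T\ge20\tau_*$, then Proposition~\ref{upper} and $\kappa\le\tau_*$ bound the error by
\[
GR\sqrt{\frac{5\kappa}{T-10\tau_*}}+540\,GR\,\frac{n^2\tau_*^2}T
\le GR\sqrt{\frac{5\kappa}T}+C\,GR\,\frac{n^2\Delta^2}T.
\]
Here $5\kappa\le1280\capa(\rho)\le36^2\capa(\rho)$. If $T<20\tau_*$, the output $0$, whose error is at most $GR$, satisfies the claim.
\done

\pf{Proposition~\ref{expander}}
Take a family of $3$-regular expanders \cite{hoory}. The lazy random walk matrix $P$ of each is symmetric and positive semidefinite, and its second eigenvalue is at most a fixed $\lambda<1$. The diameter is $O(\ln n)$. Give every link the delay $w=\lceil n/\ln n\rceil$, so that $\Delta\le Cn$. At most $3\sqrt n$ agents lie within $\frac12\log_2n$ hops of a given one. Hence the uniform vector has energy at most $1/n+3/(w\sqrt n)+2/(w\log_2n)\le C/n$.

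Fix $k\ge1$, and put $K=nP^k$ and $\epsilon=n\lambda^k$. Then $\1\1^\top\preceq K\preceq\1\1^\top+\epsilon I_n$, and $K_{ij}=0$ if $\rho_{ij}>kw$. Let $B\ge\max\{2,\Delta\}$ be a multiple of $kw$, and cut each block into windows of length $kw$. Let $A_0$ be the $0$--$1$ matrix of pairs of rounds in the same window, and let $A_1$ be that of pairs in the same or adjacent windows. Then $A_1\preceq3A_0\preceq3kwI_B$. With $Y=\frac B{B-1}(I_B-\frac1B\1\1^\top)$, define
\[
\Psi=K\otimes A_1+3\epsilon I_n\otimes(Y-A_0)
\preceq3kw\,\1\1^\top\otimes I_B+3\epsilon I_n\otimes Y.
\]
The diagonal of $Y-A_0$ vanishes, so condition 3) of Proposition~\ref{upper} holds. Constant sections give $(\1\1^\top\otimes I_B)[g]\le BG^2$. For a section with independent uniform rounds, the variance of $\sum_ig_i(t_i)$ is at most $G^2$, which gives $(I_n\otimes Y)[g]\le2BG^2$. Thus Proposition~\ref{upper} applies with $\kappa=1$ and $\gamma=3kw+6\epsilon$. Waiting at most doubles the running time, so $\overline\vartheta\le6kw+12n\lambda^k$. Take $k=\lceil\ln\ln n/\ln(1/\lambda)\rceil$. The last assertion follows because these networks are $O(\ln n)$-decomposable.
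\done

\subsection{Lower Bounds}

For the lower bounds we use sections in which no event can influence another.

\begin{lemma}\label{cuts}
Let $N=T+\Delta$ and $\cS\subseteq\V$. Let $\sigma_i$, $i\in\cS$, be integer-valued measurable functions on a space with a measure $m$ of finite total mass $Z$. Suppose that for all $i,j\in\cS$ and $0\le t,s<N$,
\[
m(\sigma_i=t)=1,\qquad m(\sigma_i=t,\ \sigma_j=s)\le q_{ij},
\]
and that the latter measure is zero whenever $(i,t)$ and $(j,s)$ are related. Then, for every stochastic vector $\mu$ on $\cS$,
\[
\err(T)\ge\frac{GR}{\sqrt{ZI}},\qquad I=\sum_{i,j}\mu_i\mu_jq_{ij}.
\]
\end{lemma}

\pf{Lemma~\ref{cuts}}
Let $a_{it}\in L^2(m)$ be the indicator of $\{\sigma_i=t\}$, and let $a_*$ be the constant $Z^{-1/2}$. These are unit vectors, $\ip{a_{it}}{a_*}=Z^{-1/2}$, and related events have orthogonal vectors. Embed their span isometrically in $\R^d$ and apply a uniformly random orthogonal matrix, keeping the same names. Fix $0<\xi<1/(2N\sqrt Z)$, and define
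\[
\psi_{it}(z)=\ip{a_{it}}z+2\xi(N-t)\|z\|,\qquad b=2\xi N-Z^{-1/2},
\]
\[
f_i=n\mu_i\max\{b,\psi_{i0},\ldots,\psi_{i,N-1}\}\quad(i\in\cS),\qquad f_i=0\quad(i\notin\cS).
\]
The oracle differentiates the first maximal piece, taking $0$ as the subgradient of the norm at the origin. We have $f\ge b=f(-a_*)$. Since $0\le\ip{a_{it}}{a_{js}}\le q_{ij}$, the sum of $\mu_ia_{i,t_i}$ over any subset of $\cS$ has norm at most $\sqrt I$. Hence $f$ is $(\sqrt I+2\xi N)$-Lipschitz.

Fix an algorithm. Consider an auxiliary run in which the oracle at event $(i,t)$ ignores the pieces $\psi_{is}$ with $s>t$. By induction, the query $z$ at $(i,t)$ is a function of the algorithm's randomness and of the vectors $a_p$ with $p\prec(i,t)$. For $s\ge t$, the vector $a_{is}$ is orthogonal to all of those vectors. Conditionally on them and on the algorithm's randomness, it is uniform on the unit sphere of a subspace of dimension at least $d-nN$. Chebyshev's inequality shows that
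\begin{equation}\label{small}
|\ip{a_{is}}z|\le\xi\|z\|
\end{equation}
fails with probability at most $1/(\xi^2(d-nN))$. Every event of the first $T$ rounds precedes $(i,N-1)$, so the same statement holds for the output $\hat z$ and $s=N-1$. As $d\to\infty$, all these finitely many inequalities hold with probability tending to one.

When they hold, $\psi_{is}(z)\le\psi_{it}(z)$ for $s>t$ at each query $(i,t)$. The true run then coincides with the auxiliary run. Moreover, $\psi_{i,N-1}(\hat z)\ge0$ for all $i\in\cS$, so the error is at least $-b$. The error is always nonnegative, and thus some fixed rotation gives expected error at least $-b-o(1)$. Rescaling the functions and the variable, we obtain
\[
\err(T)\ge GR\,\frac{Z^{-1/2}-2\xi N}{\sqrt I+2\xi N}.
\]
Let $\xi\to0$.
\done

On a hierarchical network, one random section serves for both bounds.

\pf{Theorem~\ref{thm2}}
Apply Lemma~\ref{nested} to $\tau=\rho$, and let $B=\Delta$. For the upper bound, let $\Psi$ be the kernel of that section and $K=K_\rho$. By \eqref{hier} and \eqref{law}, $h_{ij}(t,s)$ is $1/\bar\rho_{ij}$ on related events and zero on all others. Proposition~\ref{upper} applies with $\kappa=\capa(\rho)$ and $\gamma=h=1$. The graph is complete in the last round of each block, so no waiting is needed and $M=\lfloor T/\Delta\rfloor-1$. This proves the upper bound for $T\ge4\Delta$. For smaller $T$, the output $0$ suffices.

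For the lower bound, take $\lceil(T+\Delta)/\Delta\rceil$ copies of the probability space of the section, and give each copy mass $\Delta$. On copy $k=0,1,\ldots$, set $\sigma_i=k\Delta+t_i$. By \eqref{hier} and \eqref{law}, Lemma~\ref{cuts} applies with $q_{ij}=1/\bar\rho_{ij}$ and $Z\le T+2\Delta$. Choose $\mu$ to be an equilibrium vector.
\done

\begin{remark}
On a hierarchical network, an equilibrium vector $\pi$ minimizes $x^\top K_\rho x$ over all real vectors of sum one, so $K_\rho\pi=\1/\capa(\rho)$. Once all subgradients of a block have arrived, the $\pi$-weighted mean of the states \eqref{alg1} is therefore exactly $c^+$. This is the counterpart of the recursion that the absolute probability sequence provides in \cite{linliu}.
\end{remark}

On a metric network, suitable sections come from Lipschitz functions. For a finite family $\mathcal F$ of real functions on $\cS\subseteq\V$, write
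\[
\rho^{\mathcal F}(x,y)=\max_{F\in\mathcal F}|F(x)-F(y)|.
\]
Call the family {\em $D$-Lipschitz} if $\sum_{F\in\mathcal F}|F(x)-F(y)|\le D\rho_{xy}$ for all $x,y\in\cS$.

\begin{lemma}\label{coord}
In the metric network of $\rho$, suppose that distinct agents of $\cS$ are at distance at least $2$, and let $\mathcal F$ be a $1$-Lipschitz family on $\cS$. Then $\err(T)\ge GR\sqrt{\capa(\rho^{\mathcal F})/(T+3\Delta)}$.
\end{lemma}

\pf{Lemma~\ref{coord}}
Subtract constants so that all functions vanish at one agent. Let $X_i=\sum_Fv_FF(i)$, where the $v_F$ are independent and uniform on $[-\frac12,\frac12]$. Put $\sigma_i=\lfloor b+X_i\rfloor$, where $b$ ranges over $[-\Delta,T+2\Delta]$ with Lebesgue measure. Then $Z=T+3\Delta$, and $m(\sigma_i=t)=1$ for $0\le t<T+\Delta$.

For $i\ne j$ we have $|X_i-X_j|\le\rho_{ij}/2\le\rho_{ij}-1$. Hence $|\sigma_i-\sigma_j|\le\rho_{ij}-1$, and the corresponding events are never related. Integrating in $b$ gives
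\[
m(\sigma_i=t,\ \sigma_j=s)=\mathbb E\big(1-|X_i-X_j-t+s|\big)_+ .
\]
This is at most $1$. If $\rho^{\mathcal F}(i,j)>0$, then $X_i-X_j$ has an independent summand that is uniform on an interval of that length. Its density, and hence the expectation, is at most $1/\rho^{\mathcal F}(i,j)$. Now apply Lemma~\ref{cuts}.
\done

\subsection{Decomposable Networks}

It remains to find a Lipschitz family that nearly preserves capacity. Padded partitions supply functions at each of about $\ln\Delta$ scales, but their slopes add up. We avoid this by flattening each function wherever it compresses too much charge, and adding finer functions only where all coarser ones are flat.

For a finitely supported nonnegative measure $\nu$ on $\R$, define
\[
\mathcal M_\nu(u)=\sup_{v\ne u}\frac2{(v-u)^2}\int_{[u,v]}|v-w|\,d\nu(w),
\]
where $[u,v]$ is the closed interval between $u$ and $v$. This is infinite at the atoms of $\nu$. Taking $v=u\pm2s$ shows that
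\begin{equation}\label{mass}
\nu([u-s,u+s])\le4s\,\mathcal M_\nu(u),\qquad s>0.
\end{equation}

\begin{lemma}\label{flat}
For each such $\nu$ and each $\Lambda>0$, there is a nondecreasing $1$-Lipschitz function $\phi:\R\to\R$ with the following properties.
\begin{itemize}
\item[1)] $\phi(v)-\phi(u)\ge v-u-\nu(\R)/\Lambda$ for $u<v$.
\item[2)] $\phi$ is constant on every interval on which $\mathcal M_\nu>\Lambda$.
\item[3)] If $\mathcal M_\nu(u)\le(1-\epsilon)\Lambda$ with $\epsilon>0$, then $|\phi(v)-\phi(u)|\ge\epsilon|v-u|/2$ for all $v$.
\end{itemize}
\end{lemma}

\pf{Lemma~\ref{flat}}
Let $H(v)=v^2/2-\Lambda^{-1}\int(v-w)_+\,d\nu(w)$, and let $\hat H$ be its greatest convex minorant. Call $u$ a contact point if $\hat H(u)=H(u)$, that is, if $H$ has a supporting line at $u$. Atoms are concave corners of $H$, so they are not contact points. At any other $u$,
\begin{equation}\label{taylor}
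H(v)-H(u)-H'(u)(v-u)=\frac{(v-u)^2}2-\frac1\Lambda\int_{[u,v]}|v-w|\,d\nu(w).
\end{equation}
Thus the contact set is $\{\mathcal M_\nu\le\Lambda\}$. It is closed and contains every $u$ of sufficiently large modulus. The function $\hat H$ is affine on each complementary interval and tangent to $H$ at contact points. Hence $\phi=\hat H'$ exists everywhere, is continuous and nondecreasing, and satisfies 2).

For contact points $u\le v$, we have $\phi(v)-\phi(u)=v-u-\nu([u,v])/\Lambda$. For general $u<v$, moving the endpoints outward to the nearest contact points leaves $\phi(v)-\phi(u)$ unchanged, which proves 1). Moving them inward proves the Lipschitz bound; if $[u,v]$ has no contact point, the difference is zero.

Under the hypothesis of 3), equation \eqref{taylor} shows that the convex function $v\mapsto H(u)+H'(u)(v-u)+\epsilon(v-u)^2/2$ lies below $H$, and so below $\hat H$. Therefore
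\[
\frac\epsilon2(v-u)^2\le\hat H(v)-\hat H(u)-\phi(u)(v-u)\le(\phi(v)-\phi(u))(v-u),
\]
which proves 3).
\done

Let $\cS\subseteq\V$ be $\beta$-decomposable, and let $\mu$ be a probability measure on it. Balls are now taken in $\cS$. Put
\[
J=\lceil\log_2\Delta\rceil+1,\qquad \ell=1+\ln(10J),\qquad q=\lceil\log_2(3200\ell)\rceil.
\]
The {\em scales} are the numbers $2^k$ with $0\le k<J$. We divide them into $q$ {\em classes} according to $k$ modulo $q$.

\begin{lemma}\label{level}
For each $\lambda>0$ and each class of scales, there is a random $6$-Lipschitz family $\mathcal F$ on $\cS$ with the following property. If $r$ is in the class and $\mu(\ball(x,3\beta r))\le\lambda r$, then with probability at least $1/5$,
\begin{equation}\label{good}
\mu\{y:\rho^{\mathcal F}(x,y)\le r/2\}\le1120\,\ell^2\lambda r.
\end{equation}
\end{lemma}

\pf{Lemma~\ref{level}}
Start with the zero function, and process the scales of the class in decreasing order. At scale $r$, make the following fresh random choices.

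First, draw a partition with cells of diameter at most $3\beta r$ in which each ball of radius $3r$ lies in one cell with probability at least $1/2$. Call two agents equivalent if they share a cell and all functions built at larger scales agree on them. Let $\delta_r(y)$ be the distance from $y$ to the nearest inequivalent agent. Distances to the empty set are infinite, so $\delta_r$ is either $1$-Lipschitz or identically infinite.

Second, draw $\zeta_r$ uniformly from $[1,2]$, and let $\Phi_r=\{y:\delta_r(y)>\zeta_rr\}$. The {\em pieces} at scale $r$ are the nonempty intersections of the cells with $\Phi_r$. For each piece $A$, let
\[
h_A(y)=\min\{r,\operatorname{dist}(y,\cS\setminus A)\},
\]
and let $\nu_A$ be the image of $\mu|_A$ under $h_A$.

Third, draw $\Lambda_r=4\lambda(1+E_r)$, where $E_r$ is exponential with mean one. For each piece, take $\phi_A$ from Lemma~\ref{flat} applied to $\nu_A$ and $\Lambda_r$, and add $F_A=\phi_A\circ h_A-\phi_A(0)$ to the family. This function is $1$-Lipschitz, takes values in $[0,r]$, and vanishes outside $A$.

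To verify the Lipschitz bound, fix $x\ne y$. At each scale, at most two functions are nonzero at $x$ or $y$. The scales $r<\rho_{xy}$ thus contribute at most $\sum2r\le4\rho_{xy}$. Among the other scales, consider the smallest for which $\Phi_r$ contains $x$ or $y$, if there is one. It contributes at most $2\rho_{xy}$. At that scale $x$ and $y$ are equivalent, so larger scales contribute nothing. At all remaining scales, every function vanishes at both agents. The total is at most $6\rho_{xy}$.

Now fix $x$ and $r$ as in the statement, and put $s=80\ell r$. For a scale $r'>r$ of the class with $x\in\Phi_{r'}$, let $A$ be the piece containing $x$, and set
\[
p_{r'}=\inf\{\mathcal M_{\nu_A}(u):|u-h_A(x)|\le3r\}.
\]
If $x\notin\Phi_{r'}$, set $p_{r'}=\infty$. Call $r'$ {\em blocking} if $p_{r'}\le\Lambda_{r'}$. We exclude four events.
\begin{itemize}
\item[(a)] The ball $\ball(x,3r)$ is not contained in one cell at scale $r$. This has probability at most $1/2$.
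\item[(b)] For some $r'>r$, the ball $\ball(x,s)$ meets both $\Phi_{r'}$ and its complement. Since $\delta_{r'}$ varies by at most $2s$ on the ball, this has probability at most $\sum_{r'}2s/r'\le4s/(2^qr)\le1/10$.
\item[(c)] Some $\Lambda_{r'}$ exceeds $4\lambda\ell$. This has probability at most $Je^{1-\ell}=1/10$.
\item[(d)] A blocking scale exists, and the largest one has $\Lambda_{r'}-p_{r'}\le0.4\lambda$. The number $p_{r'}$ is determined before $\Lambda_{r'}$ is drawn. Given all earlier choices and given that $r'$ is blocking, $\Lambda_{r'}-\max\{p_{r'},4\lambda\}$ is exponential with mean $4\lambda$. Summing over the possible largest blocking scales bounds the probability by $1-e^{-1/10}\le1/10$.
\end{itemize}
With probability at least $1/5$, none of these events occurs. We show that \eqref{good} then holds.

Suppose first that no scale is blocking, and consider $r'>r$. If $x\notin\Phi_{r'}$, then all functions of that scale vanish on $\ball(x,s)$. If $x\in\Phi_{r'}$, then $\ball(x,s)$ lies in the piece $A$ containing $x$, because (b) is excluded and $\delta_{r'}(x)>r'\ge s$. The other functions of that scale vanish on this ball, and $F_A$ is constant on $\ball(x,3r)$ by Lemma~\ref{flat}.2). Thus all functions of larger scales are constant on $\ball(x,3r)$. As (a) is excluded, $\delta_r>2r$ on $\ball(x,r)$. This ball therefore lies in a single piece $A$ at scale $r$, with $h_A(x)=r$ and $\mu(A)\le\lambda r$. By Lemma~\ref{flat}.1), $F_A(x)\ge3r/4$. Hence the set in \eqref{good} lies in $A$ and has measure at most $\lambda r$.

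Suppose next that $r'$ is the largest blocking scale, and let $A$ be its piece containing $x$. As before, $\ball(x,s)\subseteq A$, so $h_A(x)\ge s$. As (c) and (d) are excluded, there is a point $u$ with $|u-h_A(x)|\le3r$ and
\[
\mathcal M_{\nu_A}(u)\le\Lambda_{r'}-0.4\lambda\le\Big(1-\frac1{10\ell}\Big)\Lambda_{r'}.
\]
If $|F_A(y)-F_A(x)|\le r/2$, then $|\phi_A(h_A(y))-\phi_A(u)|\le7r/2$, and Lemma~\ref{flat}.3) gives $|h_A(y)-u|\le70\ell r$. In particular, $h_A(y)\ge s-3r-70\ell r>0$, so $y\in A$. By \eqref{mass}, such agents have total measure at most $4\cdot70\ell r\cdot4\lambda\ell$, which is \eqref{good}.
\done

\begin{proposition}\label{embed}
If $\cS\subseteq\V$ is $\beta$-decomposable, then it carries a $1$-Lipschitz family $\mathcal F$ with $\capa(\rho^{\mathcal F})\ge\capa(\rho|_{\cS})/(C\beta\ell^5)$.
\end{proposition}

\pf{Proposition~\ref{embed}}
Let $\mu$ be an equilibrium vector on $\cS$, with energy $I\ge1/\Delta$. For $x$ in its support and a scale $r$, put $\theta(x,r)=\mu(\ball(x,3\beta r))/r$. Summing a geometric series and using \eqref{equil} gives $\sum_r\theta(x,r)\le6\beta I$.

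Consider the levels $\lambda=6\beta I2^{-j}$, $0\le j\le\lceil\log_2J\rceil$. Let $\lambda(x,r)$ be the smallest level that is at least $\theta(x,r)$. Then $\lambda(x,r)\le2\theta(x,r)+6\beta I/J$, so
\begin{equation}\label{sumlevel}
\sum_r\lambda(x,r)\le18\beta I.
\end{equation}
For each level and each class, draw $\lceil5\ln(2J)\rceil$ independent families from Lemma~\ref{level}. Their union $\mathcal F$ is $C\ell^3$-Lipschitz. For given $x$ and $r$, inequality \eqref{good} with $\lambda=\lambda(x,r)$ fails for $\mathcal F$ with probability at most $1/(2J)$. Hence, for some outcome, the agents for which it holds at every scale form a set $\cS_0$ with $\mu(\cS_0)\ge1/2$. Fix such an outcome.

The largest scale is at least $\Delta$. Thus, for every $a\ge0$,
\[
\frac1{\max\{1,a\}}\le\frac2\Delta+\sum_{\text{scales }r\ge2a}\frac4r.
\]
By \eqref{good} and \eqref{sumlevel}, every $x\in\cS_0$ satisfies
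\[
\sum_y\frac{\mu_y}{\max\{1,\rho^{\mathcal F}(x,y)\}}
\le2I+4480\,\ell^2\sum_r\lambda(x,r)\le C\beta\ell^2I.
\]
So $\mu$ conditioned on $\cS_0$ has energy at most $C\beta\ell^2I$ for $\rho^{\mathcal F}$. Dividing all functions by $C\ell^3$ makes the family $1$-Lipschitz and multiplies this energy by at most the same factor.
\done

The two remaining results now follow quickly.

\pf{Theorem~\ref{thm3}}
Let $\cS$ be a maximal set of agents with pairwise distances at least $2$. Each agent $i$ is within distance $1$ of some $i'\in\cS$, and $\bar\rho_{ij}\le3\bar\rho_{i'j'}$. Moving the charge of $i$ to $i'$ shows that $\capa(\rho|_{\cS})\ge\capa(\rho)/3$.

In case 1), let $\mathcal F$ consist of the $k$ coordinates of $i\mapsto x_i/\sqrt k$ on $\cS$. This family is $1$-Lipschitz, and $\rho^{\mathcal F}\ge\rho/(kD)$. Hence $\capa(\rho^{\mathcal F})\ge\capa(\rho)/(3kD)$. In case 2), restricting the partitions shows that $\cS$ is $\beta$-decomposable. Take $\mathcal F$ from Proposition~\ref{embed}, and note that $\ell\le C\ln\ln(16\Delta)$. In both cases, Lemma~\ref{coord} gives the claim.
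\done

\pf{Corollary~\ref{grid}}
The grid satisfies case 1) of Theorem~\ref{thm3} with $k=2$ and $D=\sqrt2$. In view of Theorem~\ref{thm1}, it suffices to estimate the capacity. Within a factor of two, $I_\rho(\mu)$ equals
\[
\sum_{r=1,2,4,\ldots}\frac1r\,(\mu\times\mu)\{(i,j):\rho_{ij}\le r\}.
\]
For uniform $\mu$, the probability in this sum is at most $C\min\{r,a\}\min\{r,b\}/(ab)$, so the sum is at most $C\ln(2a/b)/a$. Conversely, for $2b\le r\le4a$, the grid splits into at most $6a/r$ strips of diameter at most $r$. By the Cauchy--Schwarz inequality, each such $r$ contributes at least $1/(6a)$ for every $\mu$. There are at least $\lfloor\log_2(2a/b)\rfloor$ such values of $r$.
\done

\section{Conclusion}

When only the global cost is Lipschitz, the square of the optimal dimension-free factor in front of $GR/\sqrt T$ is at most a constant times the capacity of the latency metric. It equals the capacity on hierarchical networks. It is comparable to the capacity on low-dimensional geometric networks, and within a power of $\ln\ln\Delta$ of it on planar and doubling networks. No matching lower bound is claimed for general directed graph sequences, and the $O(1/T)$ remainders have not been optimized.

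Two directions are left for future work. One is to decide whether the $\ln\ln\Delta$ factors can be removed. The other is to attain the capacity bound with the resources of subgradient-push, namely short messages and knowledge of out-degrees alone.

\end{document}
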